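\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\E}{\mathbb{E}}

\title{Still waters run deep\\[4pt]
\large Sharp Mistake Bounds for Punctuated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a fixed concept from a class $H$ labels $T$ examples whose distribution changes at most $n-1$ times. Aberl\'e, Quinn, and Saday showed that the epoch dimension $\ED_n(H)$ determines the optimal expected number of mistakes up to a factor $O(\log T)$. We remove the horizon from this gap. The optimum equals the \emph{stratified dimension} $\inf_{k\ge0}\big(\ED_{nk}(H)+T2^{-k}\big)$ up to a factor $O(\log(2+\ED_n(H)/n))$, which is at most logarithmic in the VC dimension. For each VC class, this determines the optimum up to a constant, uniformly in $n$ and $T$. We then show that the logarithm of the VC dimension is unavoidable: no dimension whose values are certified by boundedly many hypotheses approximates the optimum more closely. We also prove that hiding the times of the changes costs only a universal constant factor, and we find the optimum up to universal constants for half-spaces, unions of intervals, and the product of thresholds with a cube, confirming the rate that Aberl\'e, Quinn, and Saday anticipated for the last.
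\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{flushright}
\small The deepest rivers flow with the least sound.\\
---Bactrian proverb, reported by Quintus Curtius Rufus
\end{flushright}

Let $H\subseteq\{0,1\}^Q$ be a class of hypotheses on a set $Q$, and let an unknown $c\in H$, the \emph{law}, label a stream of $T$ points. If the points are i.i.d., then $O(\VC(H)\log T)$ expected mistakes suffice to predict their labels [HLW94]. If they are arbitrary, the optimal mistake bound is the Littlestone dimension $\LD(H)$ [Lit88]. Aberl\'e, Quinn, and Saday [AQS26] study the ground between the two, where an adversary cuts time into at most $n$ epochs and picks a distribution for each. They introduce the epoch dimension $\ED_n(H)$, the number of questions that $H$ can answer in all possible ways when they are asked in $n$ batches. Their main theorem bounds the optimal expected number of mistakes by
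\begin{equation}\label{eq:old}
\tfrac{1-1/e}{2}\min\big(T,\ED_n(H)\big)\le\Opt(H;n,T)\le\min\big(\LD(H),\,12(1+\ln T)\ED_n(H)\big).
\end{equation}
Thresholds pay the logarithm and cubes do not, and they ask what the logarithm multiplies in general.

Our answer is that the logarithm multiplies the \emph{depth}. A single distribution can have strata of geometrically decreasing mass, which the learner reaches one after another, so a long epoch acts like several short ones. This suggests the quantity
\[
\SD_b(H;n,T)=\inf_{k\ge0}\big(\ED_{nk}(H)+Tb^{-k}\big),
\]
where $k$ is the number of strata in an epoch and $b$ the ratio of their masses. Our main result, Theorem~\ref{thm:main}, is that for $w=\lceil\ED_n(H)/n\rceil\le\VC(H)$,
\[
\tfrac1{38}\,\SD_{w+1}\;\le\;\Opt\;\le\;10\,\SD_2\;\le\;10\lceil\log_2(w+1)\rceil\,\SD_{w+1}.
\]
This implies \eqref{eq:old} up to constants, and the gap between its two sides no longer depends on $T$. The lower bound spreads $k$ levels of a shattered tree over each epoch (Section~\ref{sec:lower}). The upper bound cuts each epoch into \emph{ages} of doubling length, and charges the mistakes of an age to the epoch dimension consumed by the age before it, with no logarithmic loss (Section~\ref{sec:upper}).

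The two bases differ because a point from a deep stratum may give away the labels above it. Whether it does depends on the class, and both ends of the theorem are attained. In fact the dependence cannot be detected in subclasses of any bounded size. Using secret sharing, we construct classes that are harder, by a factor $\Omega(\log\VC(H))$, than all of their small subclasses (Section~\ref{sec:limits}). So $\SD_2$ has the best possible approximation factor, up to a constant, among all dimensions with bounded witnesses.

\section{Epoch trees and the stratified dimension}\label{sec:def}

All classes are nonempty and have finite VC dimension. For a finite $U\subseteq Q$, we write $V|_U$ for the set of labelings of $U$ realized by a class $V$, and $V_{U\to\lambda}$ for the hypotheses of $V$ that realize $\lambda$.

\begin{definition}[{Epoch dimension [AQS26]}]
In an \emph{epoch tree} of depth $m$, each node on each of $m$ levels holds a finite, possibly empty, tuple of points, and the children of a node above the last level are indexed by the labelings of its tuple. A \emph{path} labels the tuple at the root, passes to the corresponding child, and continues until it has labeled a tuple on every level. A class $H$ \emph{shatters} the tree if the labels on each path are realized by one hypothesis of $H$. The \emph{epoch dimension} $\ED_m(H)$ is the largest $N$ such that $H$ shatters a tree of depth $m$ with exactly $N$ points on every path, and $\ED_0(H)=0$.
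\end{definition}

We write $\ED^w_m(H)$ for the same quantity when tuples may have at most $w$ points, so that $\ED^\infty_m=\ED_m$. In either definition, ``exactly $N$'' may be replaced by ``at least $N$'', since we can delete everything after the $N$-th point of each path.

\begin{definition}[Stratified dimension]
For integers $n\ge1$ and $b,T\ge2$, the \emph{stratified dimension} of $H$ in base $b$ is
\[
\SD_b(H;n,T)=\inf_{k\in\{0,1,2,\dots\}}\big(\ED_{nk}(H)+Tb^{-k}\big).
\]
\end{definition}

We omit the arguments $H$, $n$, $T$ when they are clear. The \emph{product} $H_1\times H_2$ labels the disjoint union of two domains by an independently chosen hypothesis on each, and $H^p$ is the product of $p$ copies of $H$. We shall use the following facts.

\begin{lemma}[{Facts from [AQS26]}]\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(a)] In a shattered epoch tree, every tuple is shattered and the points on each path are distinct.
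\item[(b)] $\ED_m(V)$ is monotone in $m$ and in $V$, is additive over products, and satisfies
\[
\min(\LD(V),m)\le\ED_m(V)\le\min(\LD(V),m\VC(V)).
\]
\item[(c)] For finite $U$, $r\ge0$, and an integer $\tau$, the class $\{\lambda\in V|_U:\ED_r(V_{U\to\lambda})\ge\tau\}$ is empty or has VC dimension at most $\ED_{r+1}(V)-\tau$.
\end{enumerate}
\end{lemma}

A Littlestone tree is an epoch tree whose tuples are single points. Together with (b), this gives $\ED^1_m(H)=\min(\LD(H),m)$.

\section{Basic properties}\label{sec:properties}

\begin{lemma}[Subadditivity]\label{lem:sub}
For $1\le w\le\infty$ and $m,m'\ge0$, we have $\ED^w_{m+m'}\le\ED^w_m+\ED^w_{m'}$.
\end{lemma}

\begin{proof}
Take a tree witnessing $N=\ED^w_{m+m'}$, and a path through its first $m$ levels with the fewest points, say $N'$. The first $m$ levels show that $N'\le\ED^w_m$. The subtree below that path shows that $N-N'\le\ED^w_{m'}$.
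\end{proof}

\begin{lemma}[Narrowing]\label{lem:narrow}
If $w\ge\ED_n/n$ is a positive integer, then $\ED_{nk}\le2\,\ED^w_{nk}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $m=nk$ and $N=\ED_m$. By Lemma~\ref{lem:sub}, $N\le k\,\ED_n\le mw$. In a tree witnessing $N$, replace each tuple of $a$ points by $\lceil a/w\rceil$ levels that ask about these points at most $w$ at a time. Every path now has at most $m+N/w\le2m$ levels. Padding with empty tuples gives $N\le\ED^w_{2m}\le2\,\ED^w_m$.
\end{proof}

\begin{proposition}[Change of base]\label{prop:base}
Let $N=\ED_n\ge1$ and $b\ge2$. Then
\[
\min(T,N)\le\SD_b\le\SD_2\le\lceil\log_2b\rceil\,\SD_b,
\]
and $\SD_2$ is at most each of $T$, $\LD$, and $\big(2+\log_2(1+T/N)\big)N$.
\end{proposition}

\begin{proof}
The term $k=0$ of the infimum is $T$, all other terms are at least $N$, and each term is non-increasing in $b$. For $t=\lceil\log_2b\rceil$, Lemma~\ref{lem:sub} gives $\ED_{nkt}+T2^{-kt}\le t(\ED_{nk}+Tb^{-k})$. For the last three bounds, take $k=0$, then $k\to\infty$, and then $k=\lceil\log_2(1+T/N)\rceil$, using $\ED_{nk}\le\min(\LD,kN)$.
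\end{proof}

Define the \emph{slope} $\delta(H)$ to be the largest integer $\delta\ge0$ such that $H$ shatters trees of every finite depth in which all tuples have exactly $\delta$ points. It is at most $\VC(H)$, and it is $0$ exactly when $\LD(H)<\infty$.

\begin{proposition}[Slope]\label{prop:slope}
There is a constant $C_H$ such that $\delta(H)m\le\ED_m(H)\le\delta(H)m+C_H$ for all $m$.
\end{proposition}

\begin{proof}
The lower bound holds by definition. Let $\delta=\delta(H)$, and call a node \emph{wide} if it has more than $\delta$ points. If a class shatters a tree with at least $r$ wide nodes on every path, then it shatters a tree of depth $r$ with $\delta+1$ points at every node. To see this, descend to a first wide node, keep $\delta+1$ of its points, fix the labels of the others, and apply induction on $r$ below each labeling of the points kept. For some $r$, the class $H$ shatters no such tree. So every tree shattered by $H$ has a path with fewer than $r$ wide nodes, and we may take $C_H=r\VC(H)$.
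\end{proof}

\section{Examples}\label{sec:examples}

Write $\Lambda(a)=a\ln(1+T/a)$. For $a>0$,
\begin{equation}\label{eq:lambda}
\inf_{k\ge0}\big(ak+T2^{-k}\big)=\Theta(\Lambda(a)).
\end{equation}
Indeed, the infimum is $T$ when $T\le a$, and otherwise it lies between $a\max(1,\log_2(T/a))$ and $a(2+\log_2(T/a))$. Here and below, asymptotic notation hides universal constants unless we say otherwise.

Table~\ref{tab:examples} lists our examples. Apart from the last row, its epoch dimensions are computed in [AQS26] or follow by additivity. Its last column is proved in Corollary~\ref{cor:rates} and Proposition~\ref{prop:branches}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
class $H$ & $\ED_m(H)$ & order of $\Opt(H;n,T)$\\
\midrule
thresholds on $[0,1]$ & $m$ & $\Lambda(n)$\\
product of $d$ copies of the thresholds & $dm$ & $\Lambda(dn)$\\
unions of $d$ intervals & $2dm$ & $\Lambda(dn)$\\
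half-spaces in $\mathbb{R}^d$ & $dm+1$ & $\Lambda(dn)$\\
cube $\{0,1\}^d$ & $d$ & $\min(T,d)$\\
thresholds $\times$ cube & $m+d$ & $\min(T,d)+\Lambda(n)$\\
branches $B_d$ & $dm$ & $\min\big(T,\,dn\log_{d+1}(1+T/n)\big)$\\
\bottomrule
\end{tabular}
\caption{Optimal mistake bounds up to universal constants, for all $d,n\ge1$ and $T\ge2$.}
\label{tab:examples}
\end{table}

\begin{example}[Products of thresholds]\label{ex:embed}
The thresholds are the functions $\mathbf1[x\ge\theta]$ with $x,\theta\in[0,1]$. Their $d$-fold product appears among unions of $d$ intervals: take a final segment of each of $d$ disjoint closed intervals. It also appears among half-spaces in $\mathbb R^d$, since $\mathbf1[\sum_iz_i/(1+\theta_i)\ge1]$ gives the point $z=(1+x)e_i$ the label $\mathbf1[x\ge\theta_i]$.
\end{example}

\begin{example}[Branches]\label{ex:branches}
The points of $B_d$ are the pairs $(\sigma,i)$, where $\sigma$ is a finite sequence of strings in $\{0,1\}^d$ and $i\in[d]=\{1,\dots,d\}$. The \emph{depth} of such a point is the length $|\sigma|$. Each infinite sequence $z=(z_1,z_2,\dots)$ of strings defines a hypothesis, which labels $(\sigma,i)$ by the $i$-th bit of $z_{|\sigma|+1}$ if $\sigma$ is a prefix of $z$, and by $0$ otherwise.

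A point labeled $1$ determines all labels at smaller depths. Hence the points of a shattered set have one depth, and since they can all be labeled $1$, they share one $\sigma$. So $\VC(B_d)=d$. The tree that holds $(\sigma,1),\dots,(\sigma,d)$ at the node $\sigma$ is shattered, and so $\ED_m(B_d)=dm$.
\end{example}

\section{A lower bound from strata}\label{sec:lower}

\begin{definition}[{The history game [AQS26]}]\label{def:game}
The learner knows $H$ and the horizon $T\ge2$. The adversary, who may randomize, picks a law $c\in H$ and splits the rounds into at most $n$ consecutive epochs. When epoch $j$ begins, the adversary fixes its length $\ell_j$ and a distribution $D_j$, knowing $c$ and the whole past. In each round of the epoch, a point is drawn from $D_j$ independently of the past, the learner predicts its label, possibly at random, and the label under $c$ is revealed. The minimax expected number of mistakes is $\Opt(H;n,T)$. If the start of each epoch is announced when it occurs, the value is $\Opt^\circ(H;n,T)\le\Opt(H;n,T)$.
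\end{definition}

We set $\ell_j=0$ for epochs that do not occur, and we follow [AQS26] in assuming the necessary measurability. Let $\kappa=(1-1/e)/4>0.158$. The lower bound of [AQS26] is
\begin{equation}\label{eq:oldlower}
\Opt^\circ(H;n,T)\ge2\kappa\min(T,\ED_n(H)).
\end{equation}
It spends an epoch on each level of a random path. We fit $k$ levels into an epoch by giving them geometrically decreasing masses, a device familiar from lower bounds on learning curves [AL98; BHM+21].

\begin{theorem}[Strata]\label{thm:lower}
Let $\VC(H)\ge1$, and let $n,k,w,p$ be positive integers with $T\ge pnw(w+1)^{k-1}$. Then
\[
\Opt^\circ(H^p;n,T)\ge\kappa\,p\,\ED^w_{nk}(H).
\]
\end{theorem}

\begin{proof}
First let $p=1$. Take a tree witnessing $N=\ED^w_{nk}(H)$. By contracting empty nodes and padding at the bottom, we may assume that on every path the empty tuples come last. Choose a path by labeling each tuple uniformly at random, let $A_1,\dots,A_{nk}$ be its tuples, and let $c$ realize it.

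Each epoch has length $\ell=w(w+1)^{k-1}$, except that the last continues to round $T$; we count only its first $\ell$ rounds. Put $q_i=(w+1)^{1-i}$ for $i\in[k]$, and $q_{k+1}=0$. In round $t$ of epoch $j$, draw a \emph{stratum} $I_t\in[k]$ with $\Pr[I_t\ge i]=q_i$ and a uniform $\xi_t\in(0,1]$, independently of each other and of everything else. With $A=A_{(j-1)k+I_t}$, present the $\lceil\xi_t|A|\rceil$-th point of $A$, or a fixed point of $Q$ if $A$ is empty. Given the path, the points of each epoch are i.i.d., as the game requires.

Call a round \emph{fresh} if its tuple is nonempty and no earlier round of its epoch had a larger stratum or the same point. Condition on all the pairs $(I_t,\xi_t)$, fix a round, and let $A_l$ be its tuple. Condition also on the labelings of $A_1,\dots,A_{l-1}$. These determine $A_l$, the query, and whether the round is fresh. If it is, every earlier example comes from $A_1,\dots,A_{l-1}$ or from another position of $A_l$. The label of the query is then a fair coin independent of all the learner has seen, and the learner errs with probability $\frac12$.

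Now condition instead on the path. A point of a tuple of size $a\le w$ in stratum $i$ is drawn from that tuple with probability $\pi=(q_i-q_{i+1})/a$ in each round of its epoch. By the choice of the $q_i$, we have $\pi\ge q_{i+1}$ and $\pi+q_{i+1}\ge q_i/w\ge1/\ell$. So the point appears in a fresh round with probability
\[
\frac{\pi}{\pi+q_{i+1}}\Big(1-(1-\pi-q_{i+1})^\ell\Big)\ge\frac{1-1/e}{2}=2\kappa.
\]
The path has $N$ points, so the expected number of mistakes is at least $\kappa N$.

For general $p$, choose an independent path in each factor, multiply $\ell$ by $p$, and let each round use a uniformly random factor. In the definition of a fresh round, compare only with earlier rounds of the same factor. The other factors are independent of the label of the query, so a fresh round still costs $\frac12$. The probabilities $\pi$ and $q_{i+1}$ are both divided by $p$, so the displayed bound holds for each of the $pN$ points.
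\end{proof}

\section{An upper bound from ages}\label{sec:upper}

We first treat announced boundaries, and then show that the announcements are worth only a constant factor.

\subsection{The doubling learner}

The \emph{one-inclusion graph} of a class $C\subseteq\{0,1\}^U$, for finite $U$, joins two members of $C$ when they differ at exactly one point. It can be oriented with all out-degrees at most $\VC(C)$ [HLW94]. We need a version in which each vertex has its own budget. The proof applies Haussler's shifting argument [Hau95] to a chain of classes at once.

\begin{lemma}[Graded orientations]\label{lem:orient}
Let $v:C\to\{0,1,2,\dots\}$, and suppose that for every integer $t\ge0$ the class $\{\lambda:v(\lambda)\le t\}$ is empty or has VC dimension at most $t$. Then the one-inclusion graph of $C$ has an orientation in which each $\lambda$ has out-degree at most $v(\lambda)$.
\end{lemma}

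\begin{proof}
Give each $\lambda$ a supply of $v(\lambda)$ tokens. We want to match each edge to a token of one of its endpoints, and direct it away from that endpoint. By Hall's theorem, it suffices to show that the number $e(S)$ of edges within any $S\subseteq C$ is at most $\sum_{\lambda\in S}v(\lambda)$.

\emph{Shifting} a class at a point $x$ changes the label of $x$ from $1$ to $0$ in each member for which the result is not already in the class. It preserves cardinality, does not increase the VC dimension, and does not decrease the number of edges [Hau95]. It also preserves inclusion. Indeed, of two labelings that differ only at $x$, the shifted class contains neither, the lower one, or both, according as the original contained zero, one, or two.

Let $S_t=\{\lambda\in S:v(\lambda)\le t\}$, so that $S_t=S$ for large $t$. Shift all these classes together, at one point after another, until no shift changes any of them. This process ends, since there are finitely many distinct classes and each change lowers their total number of $1$s. We obtain nested, downward closed classes $S'_t\subseteq S'$. If $\lambda\in S'_t$, then $S'_t$ shatters the set of points that $\lambda$ labels $1$, so the number $|\lambda|$ of such points is at most $t$. Counting each edge at its upper endpoint,
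\[
e(S)\le e(S')=\sum_{\lambda\in S'}|\lambda|\le\sum_{t\ge0}|S'\setminus S'_t|=\sum_{t\ge0}|S\setminus S_t|=\sum_{\lambda\in S}v(\lambda).\qedhere
\]
\end{proof}

\begin{lemma}[Error and consumed dimension]\label{lem:predict}
For every class $V$ and $r\ge0$ there is a prediction rule $f_{V,r}$ with the following property. Let $c\in V$, let $x_1,\dots,x_a$ be i.i.d., and let $U=\{x_1,\dots,x_a\}$. Given $x_1,\dots,x_{a-1}$ and their labels, the rule errs on $x_a$ with probability at most
\[
\frac1a\,\E\big[\ED_{r+1}(V)-\ED_r(V_{U\to c|_U})\big].
\]
\end{lemma}

\begin{proof}
For each finite $U$, define $v(\lambda)=\ED_{r+1}(V)-\ED_r(V_{U\to\lambda})$ on $V|_U$. By Lemma~\ref{lem:facts}(b) and (c), it satisfies the hypothesis of Lemma~\ref{lem:orient}. Fix the resulting orientation. The rule forms $U$ from the examples and the query, and finds the members of $V|_U$ that agree with the known labels. If there is one, it predicts accordingly. If there are two, it follows the head of the edge between them.

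A mistake requires that $x_a$ occur just once in the sample, and that $c|_U$ have an outgoing edge that changes the label of $x_a$. At most $v(c|_U)$ of the $a$ positions in the sample have these two properties. The orientation does not depend on the order of the sample, so the bound follows by exchangeability.
\end{proof}

\begin{definition}[Doubling learner]
Fix $k\ge1$, and let $s=\lceil T/(n(2^k-1))\rceil$. The learner cuts each epoch into \emph{ages} of lengths $s,2s,4s,\dots$ (Figure~\ref{fig:ages}). An age is \emph{complete} if the end of the epoch does not cut it short. The learner keeps a class $V$, initially $H$, and a counter $r$, initially $nk$. In the first age of each epoch it predicts $0$. When it completes an age of length $a$, it does two things, in order.
\begin{itemize}
\item It gives the first $a-1$ examples of the age to $f_{V,r-1}$. It will use the resulting predictor, unchanged, throughout the next age of the same epoch, if there is one.
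\item It restricts $V$ to the hypotheses consistent with all $a$ examples, and lowers $r$ by one.
\end{itemize}
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.6cm,y=1cm,every node/.style={font=\footnotesize}]
\fill[black!12] (0,0) rectangle (1,0.5);
\fill[black!12] (12,0) rectangle (13,0.5);
\draw (0,0) rectangle (22,0.5);
\foreach \x in {1,3,7,13,15,19} {\draw (\x,0)--(\x,0.5);}
\draw[dashed,thick] (12,-0.5)--(12,1.2);
\foreach \x/\lab in {0.5/s,2/2s,5/4s,12.5/s,14/2s,17/4s} {\node at (\x,0.25) {$\lab$};}
\node at (9.5,0.25) {cut short};
\node at (20.5,0.25) {cut short};
\foreach \x/\y in {0.5/1.9,2.1/4.9,5.1/9.5,12.5/13.9,14.1/16.9,17.1/20.5}
  {\draw[->] (\x,0.55) to[bend left=35] (\y,0.55);}
\node at (6,-0.35) {epoch 1};
\node at (17,-0.35) {epoch 2};
\end{tikzpicture}
\caption{Ages. Each complete age uses up one level of the epoch dimension and trains the predictor for the next age. The learner concedes the first age of each epoch (shaded).}
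\label{fig:ages}
\end{figure}

\begin{theorem}[Announced boundaries]\label{thm:announced}
$\Opt^\circ(H;n,T)\le3\,\SD_2(H;n,T)$.
\end{theorem}

\begin{proof}
Fix $k\ge1$. If epoch $j$ has $u_j$ complete ages, then $s(2^{u_j}-1)\le\ell_j$. By concavity,
\[
\sum_{j=1}^nu_j\le\sum_{j=1}^n\log_2(1+\ell_j/s)\le n\log_2\Big(1+\frac{T}{ns}\Big)\le nk.
\]
So $r\ge1$ whenever an age is completed, and the learner is well defined.

Let $\Delta_i\ge0$ be the decrease in $\ED_r(V)$ at the end of the $i$-th complete age of the game, and $0$ if there is no such age. Then $\sum_i\Delta_i\le\ED_{nk}(H)$. The length of an epoch is fixed when it begins, so whether an age will be complete is determined before its points are drawn. Condition on the law, the past, and the adversary's choices at the start of the $i$-th complete age, and let $a$ be its length. The points of this age and of its successor in the epoch are then i.i.d. By Lemma~\ref{lem:predict}, each round of the successor is a mistake with probability at most $1/a$ times the conditional expectation of $\Delta_i$. The successor has at most $2a$ rounds, so it contributes at most $2\E[\Delta_i]$ expected mistakes.

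The first ages contain at most $ns\le n+2T2^{-k}$ rounds. Hence
\[
\Opt^\circ\le n+2\big(\ED_{nk}+T2^{-k}\big).
\]
If $n\le\LD$, then $n\le\ED_{nk}$. If $n>\LD$, then Littlestone's standard optimal algorithm (SOA) makes at most $\LD=\ED_{nk}$ mistakes [Lit88]. In both cases $\Opt^\circ\le3(\ED_{nk}+T2^{-k})$, and for $k=0$ this inequality is trivial.
\end{proof}

\subsection{Unannounced boundaries}

We use exponential weights with learning rate $1$, in the following standard form [LW94; HW98]. Let $\alpha=e/(e-1)<1.582$. Suppose that finitely many experts have prior weights $\pi_i>0$ of sum at most $1$, and that each gives a probability of predicting $1$ in every round. Let the loss in a round be the probability of error. Then there is an aggregate whose total loss, on every sequence, is at most
\begin{equation}\label{eq:ew}
\alpha\min_i\big(\text{total loss of expert }i+\ln(1/\pi_i)\big).
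\end{equation}
As in [AQS26], we aggregate guesses at the boundaries together with SOA. The new point is that, by Theorem~\ref{thm:lower}, even a learner who is told the boundaries must pay a constant fraction of the cost of guessing them.

\begin{theorem}[The price of silence]\label{thm:hidden}
Let $\VC(H)\ge1$. There is one learner, depending only on $H$ and $T$, that for every $n\ge1$ makes at most
\[
\min\big(33\,\Opt^\circ(H;n,T),\ 10\,\SD_2(H;n,T)\big)
\]
expected mistakes against every adversary with at most $n$ unannounced epochs.
\end{theorem}

\begin{proof}
For each $m\in[T]$, fix a learner $\mathcal A_m$ that makes at most $1.01\,\Opt^\circ(H;m,T)$ expected mistakes against at most $m$ announced epochs. For $B\subseteq\{2,\dots,T\}$ with $|B|<m$, the expert $(m,B)$ predicts $1$ with the probability that $\mathcal A_m$ would, if it were fed the examples so far and told of a new epoch at each round of $B$. There are at most $(eT/m)^m$ such sets $B$. Give each expert $(m,B)$ the weight $\frac12(2eT/m)^{-m}$, give SOA the weight $\frac12$ if $\LD<\infty$, and aggregate.

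We may assume that $n\le T$, since a larger $n$ does not change the game and does not decrease $\SD_2$. Let $B^*$ be the random set of true boundaries. In each round, the expert $(n,B^*)$ depends only on the boundaries that have already occurred, and predicts as $\mathcal A_n$ does in the announced game. An adversary in that game can reproduce the present distribution of examples and boundaries by simulating the aggregate privately. So the expected loss of $(n,B^*)$ is at most $1.01\,\Opt^\circ$.

Let $k=1+\lfloor\log_2(T/n)\rfloor$ and $\mu=\min(\LD,nk)$. For $(n,B^*)$, the logarithmic term in \eqref{eq:ew} is
\[
\ln2+n\ln(2eT/n)\le(1+3\ln2)\,nk\le3.1\,nk.
\]
For SOA, the loss and the logarithmic term add up to at most $\LD+\ln2\le3.1\,\LD$. So the aggregate makes at most $\alpha(1.01\,\Opt^\circ+3.1\,\mu)$ expected mistakes.

Since $T\ge n2^{k-1}$, Theorem~\ref{thm:lower} with $w=p=1$ gives $\mu\le\Opt^\circ/\kappa$. The first bound follows, as $\alpha(1.01+3.1/\kappa)<33$. Also $\mu\le\SD_2$: for $k'\ge k$ we have $\ED_{nk'}\ge\mu$, and for $k'<k$,
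\[
\ED_{nk'}+T2^{-k'}\ge\min(\LD,nk')+n2^{k-1-k'}\ge\min(\LD,nk')+n(k-k')\ge\mu.
\]
The second bound now follows from Theorem~\ref{thm:announced}, as $\alpha(3.03+3.1)<10$.
\end{proof}

\subsection{The optimum at every horizon}

\begin{theorem}[Still waters]\label{thm:main}
Let $1\le\VC(H)<\infty$, $n\ge1$, and $T\ge2$, and put $w=\lceil\ED_n(H)/n\rceil\le\VC(H)$. Then
\[
\frac{\SD_2}{38\lceil\log_2(w+1)\rceil}\;\le\;\frac{\SD_{w+1}}{38}\;\le\;\Opt^\circ(H;n,T)\;\le\;\Opt(H;n,T)\;\le\;10\,\SD_2.
\]
Moreover, $\Opt^\circ\le3\,\SD_2$ and $\Opt\le33\,\Opt^\circ$. Both upper bounds on $\Opt$ are attained by a learner that does not know $n$.
\end{theorem}

\begin{proof}
Let $b=w+1$. By Proposition~\ref{prop:base} and Theorems~\ref{thm:announced} and~\ref{thm:hidden}, it remains to show that $\SD_b\le38\,\Opt^\circ$.

If $n>\LD$, then $\SD_b\le\min(T,\LD)=\min(T,\ED_n)$, and \eqref{eq:oldlower} suffices. So assume $n\le\LD$, which gives $n\le\ED_n$. If $T<nb$, the terms $k=0$ and $k=1$ give $\SD_b\le\min(T,\ED_n+n)\le2\min(T,\ED_n)$, and \eqref{eq:oldlower} suffices again. Otherwise let $k=\lfloor\log_b(T/n)\rfloor\ge1$. By Lemmas~\ref{lem:sub} and~\ref{lem:narrow},
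\[
\SD_b\le\ED_{n(k+1)}+n\le\ED_{nk}+2\,\ED_n\le3\,\ED_{nk}\le6\,\ED^w_{nk}.
\]
Since $T\ge nb^k\ge nwb^{k-1}$, Theorem~\ref{thm:lower} bounds the right side by $(6/\kappa)\Opt^\circ\le38\,\Opt^\circ$.
\end{proof}

We can now answer the second open problem of [AQS26]. Part (a) below includes the rate proposed there for thresholds times a cube. Part (b) shows that, for any class, the coefficient of $n\log(T/n)$ is controlled by the slope alone: only the slope pays the logarithm, and the rest of the epoch dimension is paid once.

\begin{corollary}[What the logarithm multiplies]\label{cor:rates}\leavevmode
\begin{enumerate}
\item[(a)] In the first six rows of Table~\ref{tab:examples}, both $\Opt$ and $\SD_2$ have the order stated.
\item[(b)] If $\delta=\delta(H)\ge1$, then
\[
\kappa\,\delta n\lfloor\log_{\delta+1}(T/n)\rfloor\le\Opt(H;n,T)\le O\big(\delta n\ln(1+T/(\delta n))\big)+10\,C_H.
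\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from $\Opt\le10\,\SD_2$, the estimate \eqref{eq:lambda}, the bound $\SD_2\le T$, and Proposition~\ref{prop:slope}. For the product of $d$ copies of the thresholds, the lower bound $\Omega(\Lambda(dn))$ is \eqref{eq:oldlower} if $T<dn$, and otherwise it is Theorem~\ref{thm:lower} with $w=1$, $p=d$, and $k=1+\lfloor\log_2(T/(dn))\rfloor$. Example~\ref{ex:embed} transfers it to intervals and half-spaces. For the cube, use \eqref{eq:oldlower}. A product is at least as hard as either factor, which settles the sixth row. The lower bound in (b), when positive, is Theorem~\ref{thm:lower} with $w=\delta$ and $p=1$.
\end{proof}

\section{The limits of dimensions}\label{sec:limits}

\subsection{Both bases are needed}

Products of thresholds attain the upper bound of Theorem~\ref{thm:main}. The branches of Example~\ref{ex:branches} have the same epoch dimensions, with $w=d$, and attain the lower bound.

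\begin{proposition}[Branches]\label{prop:branches}
For all $d,n\ge1$ and $T\ge2$,
\[
\Opt(B_d;n,T)\le\min\big(T,\,2dn\log_{d+1}(1+T/n)\big)\le4\,\SD_{d+1}(B_d;n,T).
\]
\end{proposition}

\begin{proof}
Let $b=d+1$. By concavity and monotonicity, for $y\ge0$,
\begin{equation}\label{eq:concave}
\min(d,y)\le d\log_b(1+y)\le\max(d,y).
\end{equation}
Predict $1$ only when all consistent hypotheses do. A mistake then requires a new point labeled $1$ that arrives before any deeper point labeled $1$. Consider an epoch of length $\ell\ge1$, and let $q_i$ be the mass, in that epoch, of the points of depth at least $i$ that $c$ labels $1$. The expected number of mistakes at depth $i$ is at most $d$, and also at most
\[
(q_i-q_{i+1})\sum_{t=0}^{\ell-1}(1-q_{i+1})^t\le\frac{2(q_i-q_{i+1})}{q_{i+1}+1/\ell}.
\]
By \eqref{eq:concave}, it is at most $2d\log_b\frac{q_i+1/\ell}{q_{i+1}+1/\ell}$. These bounds telescope to at most $2d\log_b(1+\ell)$. Summing over epochs and using concavity gives the first inequality.

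For the second, the term $k=0$ of $\SD_b$ is $T$. For $k\ge1$, let $y=T/(nb^k)$. Then $1+T/n\le b^k(1+y)$, so by \eqref{eq:concave},
\[
dn\log_b(1+T/n)\le dnk+dn+ny\le2(dnk+Tb^{-k}).\qedhere
\]
\end{proof}

For $d\ge2$ and $T\ge nd^2$, the optima of these two classes therefore differ by a factor $\Theta(\log d)$. No function of $n$, $T$, and the sequence $(\ED_m(H))_m$ can close the gap.

\subsection{Hard classes with easy parts}

One might hope that a different kind of tree would do better. To rule this out, we let the deep points carry shares of the labels above them, in the sense of secret sharing [Sha79]. We need a scheme in which a few shares reveal almost nothing, and yet single shares usually reveal the secret once the possible sharings are narrowed to a short list. A random code has both properties.

\begin{lemma}[Fragile secrets]\label{lem:share}
Let $S$ and $I$ be nonempty finite sets, let $g,K\ge1$ be integers, and let $0<\varepsilon<1$. There are a finite alphabet $\Sigma$ and distributions $P_s$ on $\Sigma^I$, for $s\in S$, with the following properties.
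\begin{enumerate}
\item[(a)] For every $s$ and every $R\subseteq I$ with $|R|\le g$, the restriction to $R$ of a word drawn from $P_s$ is within total variation distance $\varepsilon$ of uniform.
\item[(b)] For every set $W$ of at most $K$ pairs $(s,u)$ with $P_s(u)>0$, there is a map $\varphi:I\times\Sigma\to S$ such that each $(s,u)\in W$ has $\varphi(i,u_i)=s$ for all but at most $2g+2$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|\Sigma|=q$, and let $q\to\infty$ with the other parameters fixed. For each $s$, draw $q^{g+1}$ independent uniform words, and let $P_s$ choose one of them uniformly. We regard different draws as different words. The number of words for $s$ with a given pattern on $R$ is binomial with mean at least $q$. By the Chernoff bound, it is within a factor $1\pm\varepsilon$ of its mean except with probability $2e^{-\varepsilon^2q/3}$. There are at most $|S|2^{|I|}q^g$ choices of $s$, $R$, and the pattern, so (a) holds with probability tending to $1$.

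Take $m\le K$ of the words, in a fixed order. Call an entry a \emph{repeat} if an earlier one of these words has the same symbol at the same index. Any $r$ specified entries are all repeats with probability at most $(K/q)^r$. So the probability that some $m$ words have more than $(g+1)m$ repeats is at most
\[
\big(|S|q^{g+1}\big)^m\,2^{K|I|}\,(K/q)^{(g+1)m+1},
\]
which tends to $0$. Fix an outcome in which (a) holds and this happens for no $m\le K$.

Among any $m\le K$ words, the entries whose symbol occurs in another of the words at the same index number at most twice the repeats. So one word $u$ has at most $2g+2$ such entries. At each of its other entries, let $\varphi(i,u_i)$ be the secret for which $u$ was drawn. Remove $u$ and continue with the remaining words. None of them contains a pair $(i,u_i)$ just assigned, so no conflict arises. Applying this to the words of $W$, and extending $\varphi$ arbitrarily, proves (b).
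\end{proof}

\begin{theorem}[Hard classes with easy parts]\label{thm:local}
Let $L,K\ge1$ be integers, $d=2^L$, and $T=d^2$. There is a finite class $H$ with $\VC(H)\le dL$ and
\[
\Opt(H;1,T)\ge dL/8,
\]
such that every subclass $H'$ of at most $K$ hypotheses has $\Opt(H';1,T)\le120\,d$.
\end{theorem}

\begin{proof}
\emph{The class.} Let $I=[L]\times[d]$, and call $(j,i)\in I$ a \emph{slot} of level $j$. For $j=1,\dots,L$ in turn, let
\[
Q_j=\{j\}\times[d]\times\Sigma_1\times\dots\times\Sigma_{j-1}
\]
be the points of level $j$. Apply Lemma~\ref{lem:share} with the subsets of $Q_j$ as secrets, $g=4d$, and $\varepsilon=1/(6L)$, to obtain $\Sigma_j$ and distributions $P^j_s$. The domain consists of $Q_1,\dots,Q_L$ and one further point $*$.

A \emph{run} first draws independent fair bits $y_{j,i}$, one for each slot. Then, for $j=1,\dots,L$, it sets
\[
x_{j,i}=(j,i,u^1_{j,i},\dots,u^{j-1}_{j,i}),\qquad s_j=\{x_{j,i}:i\in[d],\ y_{j,i}=1\},
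\]
and draws a word $u^j\sim P^j_{s_j}$. Its hypothesis is the indicator of $s_1\cup\dots\cup s_L$. Let $H$ be the set of hypotheses of runs with positive probability. Each labels at most $dL$ points $1$, so $\VC(H)\le dL$.

\emph{The whole class is hard.} The adversary draws a run and takes its hypothesis as the law. Each round selects the slot $(j,i)$ with probability $2^{-j}/d$ and presents $x_{j,i}$. With the remaining probability it presents $*$. The sequence of selections is independent of the run.

Fix a slot $(j,i)$. In the first $d2^j\le T$ rounds, it is selected with probability at least $1-1/e$. The expected number of these rounds that select a level greater than $j$ is at most $d$. By Markov's inequality, with probability at least $1-1/e-1/4\ge3/8$, the slot is selected and the set $R$ of slots of level greater than $j$ selected before its first selection has $|R|\le4d$. Condition on a sequence of selections of this kind.

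When $x_{j,i}$ is first presented, the learner's view, including the query, is a function of the bits other than $y_{j,i}$, the words $u^1,\dots,u^{j-1}$, and the restrictions $u^l|_R$ for $l\ge j$. The first two are jointly independent of $y_{j,i}$. Given all the bits and all earlier words, each $u^l|_R$ is within $\varepsilon$ of uniform. So replacing these restrictions by independent uniform arrays changes the joint distribution of the view and $y_{j,i}$ by at most $L\varepsilon=1/6$ in total variation, and makes the two independent. The learner therefore errs with probability at least $1/3$. Each slot thus contributes at least $1/8$ of a mistake in expectation.

\emph{Small subclasses are easy.} Fix a run for each hypothesis of $H'$. For each level $l$, let $\varphi_l$ be the map that Lemma~\ref{lem:share}(b) gives for the pairs $(s_l,u^l)$ of these runs. For a point $x=(j,i,\sigma_1,\dots,\sigma_{j-1})$ with $j>l$, write $\varphi_l(x)=\varphi_l((j,i),\sigma_l)\subseteq Q_l$.

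We use one expert for each $\tau\in[T]^L$. Let $z_t$ be the point of round $t$. If $z_t$ has level $l$, the expert predicts $1$ when $z_t$ has already appeared with the label $1$, or when $\tau_l<t$, the point $z_{\tau_l}$ has level greater than $l$, and $z_t\in\varphi_l(z_{\tau_l})$. In all other cases it predicts $0$. The learner aggregates these experts with uniform weights.

Fix a law in $H'$, its run, and a distribution $D$, and let $X=s_1\cup\dots\cup s_L$. Say that $x\in X$ \emph{betrays} $l$ if its level is greater than $l$ and $\varphi_l(x)=s_l$. All but at most $8d+2\le10d$ points of $X$ of level greater than $l$ betray $l$. Consider the expert for which each $\tau_l$ is the first round whose point betrays $l$, or $T$ if there is none. It errs only at the first appearance of a point $x\in X$, and only if no point betraying the level of $x$ has appeared earlier.

The points of $X$ with mass at most $d^{-3}$ contribute at most $dL\cdot Td^{-3}=L$ expected mistakes. Divide the others into six groups according to the interval $(d^{-r/2},d^{-(r-1)/2}]$, $r\in[6]$, that contains their mass, and list each group in order of non-increasing level. The first $12d$ points of the groups contribute at most $72d$ in all. Let $x$ be any later point. Since $X$ has at most $d$ points on each level, the group of $x$ has at least $11d$ points of greater level, and at least $d$ of these betray the level of $x$. Their total mass is at least $\sqrt d\,D(x)$. So $x$ appears before all of them with probability at most $1/\sqrt d$, and the later points contribute at most $L\sqrt d$ in all.

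By \eqref{eq:ew}, the learner makes at most
\[
\alpha\big(L+72d+L\sqrt d+L\ln T\big)\le120\,d
\]
expected mistakes, where we used $L\le d/2$, $L^2\le9d/8$, and $\ln T=2L\ln2$.
\end{proof}

\begin{definition}[Bounded witnesses]
A nonnegative function $\Dim(H;n,T)$ has \emph{bounded witnesses} if for all $N>0$, $n$, and $T$ there is a $K$ such that every class with $\Dim(H;n,T)\ge N$ has a subclass $H'$ of at most $K$ hypotheses with $\Dim(H';n,T)\ge N$.
\end{definition}

No restriction is placed on how fast $K$ grows. The VC, Littlestone, and epoch dimensions all have bounded witnesses, since a shattered tree with $i$ points on every path has $2^i$ paths, and one hypothesis for each path suffices.

So does $\SD_2$. Suppose that $\SD_2(H;n,T)\ge N$. For each positive integer $i\le\min(\lceil N\rceil,\LD(H))$, take a shattered tree of least depth with $i$ points on every path, and keep one hypothesis for each path. The resulting class $H'$ has fewer than $2^{\lceil N\rceil+1}$ members, and $\ED_m(H')\ge\min(\ED_m(H),\lceil N\rceil)$ for all $m$. Hence every term of $\SD_2(H';n,T)$ is at least $N$.

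\begin{corollary}[No better dimension]\label{cor:nodim}
Let $v\ge4$ and $a,b>0$. Suppose that $\Dim$ has bounded witnesses, and that $a\,\Dim\le\Opt\le b\,\Dim$ for all $n$, all $T$, and all finite classes of VC dimension at most $v$. Then
\[
b/a\ge\lfloor\tfrac12\log_2v\rfloor/960.
\]
The choice $\Dim=\SD_2$ achieves $b/a\le380\lceil\log_2(v+1)\rceil$.
\end{corollary}

\begin{proof}
Let $L=\lfloor\frac12\log_2v\rfloor$, $d=2^L$, $T=d^2$, and $N=dL/(8b)$. Let $K$ be the witness size for $N$, $n=1$, and $T$, and take $H$ from Theorem~\ref{thm:local}. Then $\VC(H)\le dL\le v$, so $\Dim(H;1,T)\ge N$. A witness $H'$ satisfies $aN\le\Opt(H';1,T)\le120d$, which is the first claim. The second is Theorem~\ref{thm:main}, together with the fact that $\Opt$ and $\SD_2$ both vanish when the VC dimension is $0$.
\end{proof}

\section{Related work}\label{sec:related}

\textbf{Punctuated equilibria.} The game, the epoch dimension, and the trade-off in Lemma~\ref{lem:facts}(c) are due to Aberl\'e, Quinn, and Saday [AQS26]. So are the use of the remaining epoch dimension as a potential and the idea of hedging between guessed boundaries and SOA. Their learner spends one level of the potential on each epoch and pays a harmonic sum within it. Ours spends a level on each age. They also prove a lower bound of order $n\log(T/n)$ for thresholds. Theorem~\ref{thm:lower} gives one of order $\min(\LD(H),n\log(2T/n))$ for every class and all $n\le T$.

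\medskip\noindent
\textbf{Learning curves.} For a single distribution, cumulative lower bounds of order $d\log T$ for particular classes go back to Haussler, Littlestone, and Warmuth [HLW94] and Antos and Lugosi [AL98]. Bousquet et al.\ [BHM+21] place decreasing masses along a random branch of a shattered tree, and Theorem~\ref{thm:lower} is a finite-horizon form of that construction. The VCL dimension [BHM+23] is the largest width of an \emph{infinite} shattered tree of constant width, and it governs the error of a fixed distribution at infinitely many sample sizes. Our slope is its analogue for trees of every finite depth. A cumulative bound needs many sample sizes to be hard at once, which is why the spacing of the strata matters here.

\medskip\noindent
\textbf{Changing environments.} Lazaric and Munos [LM09] use blocks of doubling length to learn from i.i.d.\ points with adversarial labels, and Wu and Szpankowski [WS26] obtain sequential covers of optimal worst-case order in that setting. Wu, Grama, and Szpankowski [WGS23] allow processes with at most $n$ distinct conditional distributions, a family that includes the history game, and bound the regret under mixable losses by $n\VC(H)$ times polylogarithmic factors. These results are stated in terms of the VC dimension, and their lower bounds concern the hardest class of a given dimension. Theorem~\ref{thm:main} bounds the optimum from both sides for each class.

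\medskip\noindent
\textbf{Limits of dimensions.} Bounded witnesses are a variant of the finite character property of Ben-David et al.\ [BHMSY19], who used it to rule out a dimension for a general learning problem by set-theoretic means. Corollary~\ref{cor:nodim} concerns finite binary classes and is quantitative: suitable dimensions exist, and it identifies the best accuracy that they can have.

\section{Conclusion}\label{sec:conclusion}

An epoch of length $\ell$ is worth about $\log\ell$ levels of an epoch tree. Once the depth is counted in this way, the epoch dimensions determine the value of the history game up to a factor that is bounded for each VC class, and unannounced changes cost at most a constant factor more than announced ones. The remaining factor, logarithmic in the VC dimension, is the best that bounded witnesses allow.

\medskip\noindent
\textbf{Open problems.} (1) Is there a natural parameter that gives $\Opt$ up to a universal constant for all classes? By Corollary~\ref{cor:nodim}, it must have witnesses of unbounded size. (2) Which classes attain $\SD_2$ up to a universal constant, as half-spaces do? (3) Our learner evaluates epoch dimensions, so the question of efficiency raised in [AQS26] remains open.

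\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

[AL98] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning}, 1998.

[AQS26] C. Aberl\'e, E. Quinn, and A. Saday. Look buddy, it's transient, shifting like water: learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

[BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. \emph{STOC}, 2021.

[BHM+23] O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin. Fine-grained distribution-dependent learning curves. \emph{COLT}, 2023.

[BHMSY19] S. Ben-David, P. Hrube\v{s}, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 2019.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 1995.

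[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 1994.

[HW98] M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.

[LM09] A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. \emph{COLT}, 2009.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 1994.

[Sha79] A. Shamir. How to share a secret. \emph{Communications of the ACM}, 1979.

[WGS23] C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. \emph{COLT}, 2023.

[WS26] C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.

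\endgroup
\end{document}
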